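# When More Off-Policy Data Hurts: The Imitation Error of Interior-Point Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we determine how well the cost learned by interior-point inverse reinforcement learning (IRL) reproduces a linear quadratic expert on the true plant. After $t$ off-policy samples, the error of the reconstructed feedback gain is shown to be of exact order $\sqrt t/(1+\lambda t)$ in probability, where $\lambda$ is the smallest eigenvalue of the closed-loop controllability Gramian. The law is uniform in $\lambda\ge0$ and holds in every dimension for plants with an invertible state matrix and independent inputs. On weakly controllable plants, the error therefore grows until $t$ is of order $1/\lambda$. On uncontrollable plants it diverges like $\sqrt t$, although the model error, the training loss and the duality gap all vanish. The cause is that the logarithmic barrier selects the inverse of the estimated Gramian, up to constant factors, whatever the expert's cost is. A trace term in the barrier is then shown to restore the rate $1/\sqrt t$ with no dependence on controllability. Finally, the mechanism is illustrated by a closed-form example.

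## I. INTRODUCTION

Inverse reinforcement learning explains observed behavior by a cost function, which can later be optimized with a better model or in a new environment. The least one should ask of a learned cost is that optimizing it on the expert's own plant returns the expert's policy.

For the linear quadratic regulator (LQR) with known dynamics, the inverse problem goes back to Kalman [2] and can be written as a linear matrix inequality [3]. It usually has many solutions. All of them reproduce the expert, so the choice among them is made on other grounds, such as conditioning [4].

With unknown dynamics, the problem must be posed on data. Li, Cao, Liu and Xie [1] minimize a data-driven optimality residual over the semidefinite cone. They follow the central path with a barrier parameter of order $1/t$ while off-policy samples arrive, and report a duality gap of order $1/t$. Other semidefinite formulations are given in [8]. A duality gap, however, concerns only the estimated problem. It does not say which of the many solutions is selected, or whether that solution explains the expert on the true plant.

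Existing statistical guarantees do not settle this question. Consistency is proved in [5] for finite horizons and known dynamics. Perturbation bounds for unknown dynamics are given in [6] and, recently, in [7]. These are upper bounds under conditions that make the cost identifiable, so no selection takes place. The forward problem suggests optimism, since certainty equivalence has excess cost of order $1/t$ [9], even without controllability [10].

In this paper, we answer the question with matching upper and lower bounds. Our main contributions are as follows.

- Every cost near the central path is comparable to the inverse of the estimated controllability Gramian, with constants that do not depend on the conditioning of that Gramian.
- The imitation error has exact order $\sqrt t/(1+\lambda t)$. If the plant has an uncontrollable mode, such as a stable disturbance or reference state, the excess cost of the imitating controller grows at least linearly in $t$. The same holds for the indirect method that identifies the plant and then follows the central path to its end.
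- A trace-regularized central path has error of order at most $1/\sqrt t$, uniformly over controllable and uncontrollable plants.

Several ingredients are known. The ambiguity of the cost is potential-based shaping [11], and shaped rewards are known not to transfer between different dynamics [12]. What is new here is that the damage increases as the difference between the dynamics tends to zero. Analytic centers of related matrix inequalities are studied for exact models in [13]. Lemma 2 is Rantzer's argument [14], and it expresses the structure of state covariances described in [15].

Section II formulates the problem. Section III proves the error law, and Section IV studies the regularized path. Section V gives the example and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $\langle\cdot,\cdot\rangle$ is the trace inner product. The smallest singular value is $\underline\sigma(\cdot)$, the conjugate transpose is $(\cdot)^*$, and $e_i$ is the $i$th basis vector. Sums without limits run over the nonnegative integers.

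## II. PROBLEM FORMULATION

Consider the stabilizable system
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m. \tag{1}$$
For $Q\succ0$, let $P_Q$ be the stabilizing solution of the Riccati equation for the stage cost $x^\top Qx+\|u\|^2$. The optimal control on the true plant is $u=-K(Q)x$, where
$$K(Q)=(I+B^\top P_QB)^{-1}B^\top P_QA. \tag{2}$$
The learner knows the expert's gain $\bar K=K(Q^\star)$, but not $A$, $B$ or $Q^\star\succ0$. Define
$$F=A-B\bar K,\qquad W=\sum_kF^kB(F^kB)^\top,\qquad \lambda=\lambda_{\min}(W). \tag{3}$$
Then $\lambda=0$ if and only if $(A,B)$ is uncontrollable.

Data are collected under a behavior policy $u_k=-K_bx_k+d_k$. The vectors $x_0,w_k\sim N(0,\sigma^2I)$ and $d_k\sim N(0,I)$ are independent. Let $y_k$ stack $x_k$ and $u_k+\bar Kx_k$, and put $M=[F\ \ B]$, so that $x_{k+1}=My_k+w_k$. The least-squares model is
$$\hat M_t=\Big(\sum_{k<t}x_{k+1}y_k^\top\Big)\Big(\sum_{k<t}y_ky_k^\top\Big)^{-1}. \tag{4}$$
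It equals $[\hat A_t-\hat B_t\bar K\ \ \hat B_t]$, where $(\hat A_t,\hat B_t)$ is the usual least-squares estimate.

**Assumption 1.** $A$ is invertible and $B$ has full column rank. For some $\alpha\in(0,1)$ and $\beta\ge1$, the norms of $A$, $A^{-1}$, $B$, $Q^\star$, $(Q^\star)^{-1}$, $\bar K$, $K_b$ and the numbers $1/\underline\sigma(B)$, $\sigma$, $1/\sigma$ are at most $\beta$. Moreover, $\|F^k\|$ and $\|(A-BK_b)^k\|$ are at most $\beta\alpha^k$ for all $k$.

Every instance with invertible $A$, full-column-rank $B$ and stabilizing $K_b$ satisfies the assumption for some $\alpha,\beta$. Controllability is not required.

For a model $\hat M=[\hat F\ \ \hat B]$ with $\hat F$ stable, and symmetric $D$ and $Q$, define
$$\hat{\mathcal L}(D)=\sum_k(\hat F^k\hat B)^\top D\hat F^{k+1},\qquad \hat r(Q)=\hat{\mathcal L}(Q+\bar K^\top\bar K)-\bar K,\qquad \hat f(Q)=\tfrac12\|\hat r(Q)\|^2. \tag{5}$$
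Define $\hat W$ and $\hat\lambda$ as in (3). Symbols without hats refer to the true model, for which $r(Q^\star)=0$. The residual $\hat r$ is the matrix $H_{ux}-H_{uu}\bar K$ of [1], and $\hat f$ at $\hat M_t$ is the convex loss minimized there.

**Definition 1 (Near-central costs).** Fix $\mu_0>0$. For a sample size $t$ and $\delta\in[0,\frac12]$, let $\mathcal N_\delta(\hat M)$ be the set of $Q\succ0$ such that
$$\|I-\mu^{-1}Q^{1/2}\nabla\hat f(Q)Q^{1/2}\|\le\delta\quad\text{for some }\mu\in(0,\mu_0/t]. \tag{6}$$
The set is taken to be empty if $\hat F$ is unstable.

The left side of (6) is the centrality function of [1], whose dual variable is $\nabla\hat f(Q)$. The set $\mathcal N_0$ consists of the minimizers of $\hat f-\mu\log\det$. The iterations of [1] are designed to stay in $\mathcal N_{1/2}$. With $\Sigma=\nabla\hat f(Q)/\mu$, condition (6) implies
$$(1-\delta)Q^{-1}\preceq\Sigma\preceq(1+\delta)Q^{-1}. \tag{7}$$

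**Problem 1.** Determine the imitation error $\|K(Q)-\bar K\|$ of the costs $Q\in\mathcal N_\delta(\hat M_t)$ as a function of the sample size and the plant.

*Remark 1.* Our results concern near-central costs however they are computed. We do not claim that a particular recursion remains near the path. The online analysis of [1] assumes bounded noise and a signal-to-noise ratio that is large relative to a controllability constant, so it makes no claim for $\lambda=0$.

Throughout, $c$ and $C$ are positive constants that depend only on $(n,m,\alpha,\beta,\mu_0)$ and may change from line to line. A subscript $p$ allows further dependence on a probability $p$. No constant depends on $\lambda$.

## III. IMITATION ERROR ALONG THE CENTRAL PATH

In this section, the selected cost is characterized in Section III-A and related to the imitation error in Section III-B. The randomness of the model is treated in Section III-C, and the error law is proved in Section III-D.

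### A. The Cost Selected by the Barrier

Let $\sqrt{\mu_0/t}\le\epsilon\le\epsilon_0$, where $\epsilon_0$ is a sufficiently small constant. A model is called *$\epsilon$-accurate* if $\|\hat M-M\|\le\epsilon$. Write $\hat G(z)=(zI-\hat F)^{-1}\hat B$ for $|z|=1$.

Since $A=(I+BB^\top P_{Q^\star})F$, we have $\|F^{-1}\|\le C$. With $\bar\alpha=(1+\alpha)/2$, every $\epsilon$-accurate model satisfies the standard perturbation bounds
$$\begin{gathered}\|\hat F^k\|\le C\bar\alpha^k,\qquad \|\hat F^k-F^k\|\le C\epsilon\bar\alpha^k,\qquad\|\hat F^{-1}\|\le C,\\ \|\hat G-G\|\le C\epsilon,\qquad cI\preceq\hat G^*\hat G\preceq CI.\end{gathered} \tag{8}$$
We also have
$$|\hat\lambda^{1/2}-\lambda^{1/2}|\le C\epsilon,\qquad \hat G\hat G^*\preceq C\hat W. \tag{9}$$
The first bound holds because $\lambda^{1/2}$ is the smallest singular value of $[B\ \ FB\ \cdots]$. For the second, the Cayley–Hamilton theorem writes $\hat G(z)$ as a combination of $\hat B,\dots,\hat F^{n-1}\hat B$. The scalar coefficients are bounded, since $|\det(zI-\hat F)|\ge(1-\bar\alpha)^n$. Finally, (5) gives
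$$\operatorname{Tr}\big(\hat{\mathcal L}(D)\hat F^{-1}\hat B\big)=\operatorname{Tr}(D\hat W). \tag{10}$$

**Lemma 1.** If $\hat M$ is $\epsilon$-accurate and $Q\in\mathcal N_{1/2}(\hat M)$, then $\|\hat r(Q)\|\le C\epsilon$, and $\|\hat G^*Q\hat G-G^*Q^\star G\|\le C\epsilon$ on the unit circle.

*Proof:* By (8), $\|\hat r(Q^\star)\|\le C\epsilon$. Convexity and (7) give
$$\hat f(Q)\le\hat f(Q^\star)+\mu\langle\Sigma,Q-Q^\star\rangle\le\hat f(Q^\star)+\tfrac32n\mu\le C\epsilon^2.$$
Hence $D=Q-Q^\star$ satisfies $\|\hat{\mathcal L}(D)\|\le C\epsilon$. Write $D=X-\hat F^\top X\hat F$, so that $\hat{\mathcal L}(D)=\hat B^\top X\hat F$. Expanding $\hat G^*X\hat G$ by means of $z\hat G=\hat F\hat G+\hat B$ yields
$$\hat G^*D\hat G=\hat{\mathcal L}(D)\hat F^{-1}\hat B+\hat{\mathcal L}(D)\hat G+\hat G^*\hat{\mathcal L}(D)^\top.$$
The second claim now follows from (8). ∎

**Lemma 2.** For $Q\in\mathcal N_{1/2}(\hat M)$, there are $z_j$ on the unit circle and $\eta_j\in\mathbb C^m$ such that
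$$\Sigma=\sum_{j=1}^n\hat G(z_j)\eta_j\eta_j^*\hat G(z_j)^*. \tag{11}$$

*Proof:* Differentiating (5) gives
$$\Sigma-\hat F\Sigma\hat F^\top=\frac1{2\mu}\big(\hat B\hat r(Q)\hat F^\top+\hat F\hat r(Q)^\top\hat B^\top\big).$$
Let $\Pi$ be the orthogonal projector onto $\ker\hat B^\top$ and let $V=\Sigma^{1/2}$. Then $(\Pi V)(\Pi V)^\top=(\Pi\hat FV)(\Pi\hat FV)^\top$, so $\Pi\hat FV=\Pi VU$ for some orthogonal $U$. Take an orthonormal eigenbasis $U\nu_j=z_j\nu_j$ of $\mathbb C^n$. Then $\Pi(z_jI-\hat F)V\nu_j=0$, which means that $V\nu_j=\hat G(z_j)\eta_j$ for some $\eta_j$. Since $\Sigma=\sum_{j=1}^nV\nu_j\nu_j^*V$, the claim follows. ∎

For invertible $T$, write $T\cdot\hat M=[T\hat FT^{-1}\ \ T\hat B]$. This model has transfer function $T\hat G$ and Gramian $T\hat WT^\top$. The gain $\bar K$ in (5) is never transformed.

**Theorem 1.** Let $\hat M$ be $\epsilon$-accurate and $\delta\in[0,\frac12]$.

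(i) $\mathcal N_\delta(\hat M)$ is nonempty if and only if $\hat M$ is controllable. Each of its elements satisfies
$$c\hat W^{-1}\preceq Q\preceq C\hat W^{-1}. \tag{12}$$

(ii) Suppose $\|T-I\|\le\epsilon$ and $T\cdot\hat M$ is also $\epsilon$-accurate. Then all $Q\in\mathcal N_\delta(\hat M)$ and $Q'\in\mathcal N_\delta(T\cdot\hat M)$ satisfy
$$\|Q'-Q\|_2\le C\sqrt{\delta+\epsilon}\,\|Q\|_2. \tag{13}$$

*Proof:* (i) Let $Q\in\mathcal N_\delta(\hat M)$. Lemma 1 gives $cI\preceq\hat G^*Q\hat G\preceq CI$. Pairing (11) with $Q$ and using $\langle\Sigma,Q\rangle\le\frac32n$, we obtain $\sum_{j=1}^n\|\eta_j\|^2\le C$. By (7), (9) and (11),
$$\tfrac12Q^{-1}\preceq\Sigma\preceq C\hat W.$$
This proves controllability and the lower bound. By Parseval's identity, $\operatorname{Tr}(Q\hat W)$ is the average of $\operatorname{Tr}(\hat G^*Q\hat G)$ over the circle. It is thus at most $C$, which proves the upper bound.

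Conversely, suppose $\hat\lambda>0$. By (10), $\|\hat{\mathcal L}(D)\|\ge c\hat\lambda\operatorname{Tr}D$ for $D\succeq0$. Therefore $\hat f-\mu\log\det$ attains its minimum, and $\mathcal N_0(\hat M)$ is nonempty.

(ii) Put $\tilde Q=T^\top Q'T$. Lemma 1, applied to both models, gives $\|\hat G^*(\tilde Q-Q)\hat G\|\le C\epsilon$. By (7) and (11),
$$(1-\delta)\operatorname{Tr}(Q^{-1}\tilde Q)\le\langle\Sigma,\tilde Q\rangle\le\langle\Sigma,Q\rangle+C\epsilon\le(1+\delta)n+C\epsilon.$$
Exchanging the two models gives the same bound for $\operatorname{Tr}(\tilde Q^{-1}Q)$. The eigenvalues $\kappa_i>0$ of $Q^{-1}\tilde Q$ therefore satisfy
$$\sum_{i=1}^n\frac{(\kappa_i-1)^2}{\kappa_i}=\sum_{i=1}^n(\kappa_i+\kappa_i^{-1}-2)\le C(\delta+\epsilon).$$
Thus $\|\tilde Q-Q\|_2\le C\sqrt{\delta+\epsilon}\,\|Q\|_2$, and (13) follows from $\|T-I\|\le\epsilon$. ∎

*Remark 2.* By (12), the barrier assigns the largest penalties to the states that are hardest to reach in the model. The expert's cost affects only the constants. An uncontrollable mode appears in an $\epsilon$-accurate model as a mode of reachability at most $C\epsilon$, and so it receives a penalty of at least $c/\epsilon^2$.

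### B. From the Residual to the Gain

Since the selected cost may be very large, a local expansion of the Riccati equation around $Q^\star$ cannot be used. The following global estimate is proved in Appendix A.

**Proposition 1.** For every $Q\succ0$,
$$\frac{c\|r(Q)\|}{1+\operatorname{Tr}(QW)}\le\|K(Q)-\bar K\|\le\frac{C\|r(Q)\|}{\sqrt{\lambda_{\min}(Q)}}. \tag{14}$$

For large $Q$, the main part of the true residual is
$$\ell(Q,\hat M)=\sum_k(F^kB-\hat F^k\hat B)^\top QF^{k+1}. \tag{15}$$
This expression is linear in $Q$, and its norm is at most $C\epsilon\|Q\|_2$ when $\hat M$ is $\epsilon$-accurate.

**Proposition 2.** Let $\hat M$ be $\epsilon$-accurate, $Q\in\mathcal N_{1/2}(\hat M)$ and $\rho=\|Q\|_2$. Then
$$\rho\ge\frac{c}{\lambda+\epsilon^2},\qquad\|r(Q)-\ell(Q,\hat M)\|\le C\epsilon\sqrt\rho, \tag{16}$$
$$\frac{c\|r(Q)\|}{\rho(\lambda+\epsilon^2)}\le\|K(Q)-\bar K\|\le C\epsilon\rho. \tag{17}$$

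*Proof:* The bound on $\rho$ follows from (9) and (12). Also, $Q\succeq cI$ by (12). From (5) and (8),
$$r(Q)-\hat r(Q)=\ell(Q,\hat M)+\sum_k(\hat F^k\hat B)^\top Q(F^{k+1}-\hat F^{k+1})+O(\epsilon).$$
Since $\|Q^{1/2}\hat F^k\hat B\|^2\le\operatorname{Tr}(Q\hat W)\le C$, the sum has norm at most $C\epsilon\sqrt\rho$. Together with Lemma 1, this proves (16).

It follows that $\|r(Q)\|\le C\epsilon\rho$, so (14) gives the upper bound in (17). For the lower bound, (8) yields
$$1+\operatorname{Tr}(QW)\le1+2\operatorname{Tr}(Q\hat W)+C\epsilon^2\rho\le C\rho(\lambda+\epsilon^2),$$
and (14) applies again. ∎

To rule out cancellation in (15), we show that $\ell$ is sensitive to certain small changes of coordinates.

**Lemma 3.** There is a unit vector $a$, depending only on $M$, with the following property. If $\hat M$ is $\epsilon$-accurate, $Q\succeq0$ and $T=\exp(se_ia^\top)$ with $0\le s\le1$, then
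$$\|\ell(Q,T\cdot\hat M)-\ell(Q,\hat M)\|\ge c\,s\,Q_{ii}.$$

*Proof:* Let $b$ be the first column of $B$. Set $X=\sum_k(F^k)^\top F^k$, $a=Xb/\|Xb\|$ and $\phi(\zeta)=\sum_k(a^\top F^kb)\zeta^k$. For $|\zeta|\le1$ and $v=(I-\zeta F)^{-1}b$,
$$2\operatorname{Re}(b^\top Xv)-b^\top Xb=v^*Xv-|\zeta|^2v^*F^\top XFv\ge0.$$
Hence $|\phi|\ge c$ on the closed unit disc. So $|\det\phi(F)|\ge c$, and $\|\phi(F)\|\le C$ gives $\underline\sigma(\phi(F))\ge c$.

Now $T=I+\bar se_ia^\top$ with $s/2\le\bar s\le2s$. By (15) and (8), the first row of the difference in the lemma is
$$-\bar s\,e_i^\top QF\big(\phi(F)+O(\epsilon)\big).$$
Its norm is at least $cs\|Qe_i\|\ge csQ_{ii}$. ∎

### C. Fluctuations of the Least-Squares Model

The data enter the analysis only through the next lemma, which is proved in Appendix B.

**Lemma 4.** For $t\ge C$, the following hold.

(i) Almost surely, $\hat M_t$ is well defined and controllable.

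(ii) $\mathbb P(\|\hat M_t-M\|>L/\sqrt t)\le C(L^{-2}+t^{-1})$ for all $L>0$.

(iii) If $\|T-I\|\le\frac12$, the Kullback–Leibler divergence of the law of $T\cdot\hat M_t$ from that of $\hat M_t$ is at most $Ct\|T-I\|^2$. Their total variation distance is at most $C\sqrt t\|T-I\|$.

**Lemma 5.** Let $t\ge C$, let $N$ be a positive integer, and let $\|Y\|_2\le1$. Suppose a Borel set $\mathcal B$ of models is disjoint from $e^{sY}\cdot\mathcal B$ whenever $N^{-2}\le s\sqrt t\le N^{-1}$. Then $\mathbb P(\hat M_t\in\mathcal B)\le C/N$.

*Proof:* Put $s_0=N^{-2}t^{-1/2}$. The $N$ events $\{e^{js_0Y}\cdot\hat M_t\in\mathcal B\}$, $0\le j<N$, are disjoint. By Lemma 4(iii), each has probability at least $\mathbb P(\hat M_t\in\mathcal B)-C/N$. ∎

All sets of models used below are semialgebraic, hence Borel.

The upper bound in (17) is not always sharp, because $\hat\lambda$ can be far smaller than $1/t$ when there are several uncontrollable modes. The next result, proved in Appendix C, shows that the gain saturates.

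**Proposition 3.** For every $p\in(0,1)$ and $t\ge C_p$, with probability at least $1-p$, all $Q\in\mathcal N_{1/2}(\hat M_t)$ satisfy $\|K(Q)\|\le C_p\sqrt t$.

### D. The Error Law

We can now solve Problem 1. Define
$$\mathcal E_t=\frac{\sqrt t}{1+\lambda t}.$$

**Theorem 2.** Let Assumption 1 hold. For every $p\in(0,1)$ there are constants $\delta_p\in(0,\frac12]$ and $t_p$ with the following property. For each $t\ge t_p$, with probability at least $1-p$, the set $\mathcal N_0(\hat M_t)$ is nonempty and all $Q\in\mathcal N_{\delta_p}(\hat M_t)$ satisfy
$$c_p\,\mathcal E_t\le\|K(Q)-\bar K\|\le C_p\,\mathcal E_t. \tag{18}$$
On the same event, their training loss satisfies $\hat f(Q)\le C_p/t$, while their true loss satisfies $f(Q)\ge c_p\mathcal E_t^2$. Both upper bounds hold on all of $\mathcal N_{1/2}(\hat M_t)$.

*Proof:* Choose $L\ge\max\{2n,\sqrt{\mu_0}\}$, depending on $p$, and put $\epsilon=L/\sqrt t$. By Lemma 4, for large $L$ and $t$ the model $\hat M_t$ is controllable and $\epsilon$-accurate with probability at least $1-p/3$. On this event, nonemptiness follows from Theorem 1 and the bound on $\hat f$ from Lemma 1. Write $\rho=\|Q\|_2$.

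**(i) Upper bound.** If $\lambda\ge C\epsilon^2$ for a large enough $C$, then $\hat\lambda\ge\lambda/4$ by (9). By (12) and (17), the error is at most $C\epsilon/\lambda\le C_p\mathcal E_t$. Otherwise $\lambda t\le C_p$, and Proposition 3 gives the bound outside an event of probability $p/3$.

For the lower bounds, it suffices by (16) and (17) to prove
$$\|r(Q)\|\ge c_p\,\rho/\sqrt t. \tag{19}$$
The idea is that a change of coordinates of size $t^{-1/2}$ barely affects the law of the model or the relative size of the selected cost, but moves the residual. The parameters $N,\theta,\lambda_0,\delta$ below are fixed in step (iv), and $s$ satisfies $N^{-2}\le s\sqrt t\le N^{-1}$.

**(ii) Exceptional models when $\lambda\le\lambda_0$.** For $1\le i\le n$, let $\mathcal B_i$ be the set of $\epsilon$-accurate models $\hat M$ for which some $Q\in\mathcal N_\delta(\hat M)$ satisfies
$$Q_{ii}\ge\|Q\|_2/n,\qquad\|\ell(Q,\hat M)\|\le\theta\|Q\|_2/\sqrt t.$$
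Suppose that both $\hat M$ and $M'=\exp(se_ia^\top)\cdot\hat M$ lie in $\mathcal B_i$, with corresponding costs $Q$ and $Q'$. Lemma 3 and (13) give
$$\frac{cs\rho}{n}\le\|\ell(Q,\hat M)\|+\|\ell(Q',M')\|+\|\ell(Q-Q',M')\|\le C\big(\theta+L\sqrt{\delta+\epsilon}\big)\frac{\rho}{\sqrt t}.$$
Consequently,
$$N^{-2}\le C\big(\theta+L\sqrt{\delta+\epsilon}\big). \tag{20}$$

**(iii) Exceptional models when $\lambda>\lambda_0$.** For large $t$, (9) and (12) give $\rho\le C/\lambda_0$ at every $\epsilon$-accurate model. Using (10), define
$$\tau(Q,\hat M)=\operatorname{Tr}\big(\hat r(Q)\hat F^{-1}\hat B\big)=\operatorname{Tr}\big((Q+\bar K^\top\bar K)\hat W\big)-\operatorname{Tr}\big(\bar K\hat F^{-1}\hat B\big).$$
The matrix $D=\hat F^{-\top}\hat F^{-1}-I$ satisfies $\hat{\mathcal L}(D)=(\hat F^{-1}\hat B)^\top$. Hence $\tau(Q,\hat M)=\langle\nabla\hat f(Q),D\rangle$. By (7) and $Q\succeq cI$, we get $|\tau(Q,\hat M)|\le C\epsilon^2$ for $Q\in\mathcal N_\delta(\hat M)$.

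Let $\mathcal B_0$ be the set of $\epsilon$-accurate models for which some $Q\in\mathcal N_\delta(\hat M)$ has $\|r(Q)\|\le\theta/\sqrt t$. Suppose that both $\hat M$ and $M'=e^{sI}\cdot\hat M=[\hat F\ \ e^s\hat B]$ lie in $\mathcal B_0$, with corresponding costs $Q$ and $Q'$. The four numbers $\tau(Q,\hat M)$, $\tau(Q',M')$, $\tau(Q,M)$ and $\tau(Q',M)$ are then at most $C(\theta/\sqrt t+\epsilon^2)$ in modulus. Moreover,
$$\tau(Q,M')=\tau(Q',M')+\tau(Q,M)-\tau(Q',M)+\langle Q-Q',e^{2s}\hat W-W\rangle,$$
and the last term is at most $C\epsilon\sqrt{\delta+\epsilon}/\lambda_0$ in modulus, by (13). On the other hand, (12) gives $\operatorname{Tr}(Q\hat W)\ge c$, so
$$\tau(Q,M')-e^s\tau(Q,\hat M)=(e^{2s}-e^s)\operatorname{Tr}\big((Q+\bar K^\top\bar K)\hat W\big)\ge cs.$$
Consequently,
$$N^{-2}\le C\big(\theta+L\epsilon+L\sqrt{\delta+\epsilon}/\lambda_0\big). \tag{21}$$

**(iv) Choice of parameters.** The parameters are chosen in the following order.

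1. Choose $N$ so that the bound of Lemma 5 is at most $p/(3n)$.
2. Choose $\theta$ so that $C\theta\le N^{-2}/2$ in (20) and (21).
3. Choose $\lambda_0$ so small that the remainder $C\epsilon\sqrt\rho$ in (16) is at most $\theta\rho/(2\sqrt t)$ whenever $\lambda,\epsilon^2\le\lambda_0$. This is possible because then $\rho\ge c/\lambda_0$.
4. Choose $\delta=\delta_p$ small and $t_p$ large, so that for $t\ge t_p$ we have $\epsilon^2\le\lambda_0$ and both (20) and (21) are false.

Lemma 5 then applies to the sets of step (ii) or (iii), as appropriate. So $\hat M_t$ avoids them with probability at least $1-p/3$.

Suppose $\lambda\le\lambda_0$. Every $Q\succ0$ has a diagonal entry of at least $\rho/n$, so $\|\ell(Q,\hat M_t)\|>\theta\rho/\sqrt t$ on $\mathcal N_\delta(\hat M_t)$, and (16) gives (19). If $\lambda>\lambda_0$, then $\|r(Q)\|>\theta/\sqrt t\ge c\theta\lambda_0\rho/\sqrt t$, which is again (19). ∎

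The probability in Theorem 2 covers all $\mu\le\mu_0/t$ at once, so decreasing the barrier parameter faster does not help.

**Corollary 1.** On the event of Theorem 2, the bounds (18) hold for every limit point of the central path as $\mu\to0$. These points are exact minimizers of $\hat f$ over $Q\succeq0$. For them, and for all $Q\in\mathcal N_{\delta_p}(\hat M_t)$, the average $Q^\star$-cost of $K(Q)$ exceeds that of the expert by at least $c_p\mathcal E_t^2$.

*Proof:* By (12), the path lies in a compact set of positive definite matrices, on which $K(\cdot)$ is continuous. Its duality gap $n\mu$ tends to zero. With $E=K(Q)-\bar K$, the excess average cost is $\operatorname{Tr}\big(E^\top(I+B^\top P_{Q^\star}B)E\,\Omega\big)$, where $\Omega\succeq\sigma^2I$ is the stationary state covariance under $K(Q)$. This is at least $\sigma^2\|E\|^2$. ∎

*Remark 3.* For $\lambda=0$, the gain error grows like $\sqrt t$, and the true loss and excess cost grow at least like $t$. For small $\lambda>0$, the error climbs to order $\lambda^{-1/2}$ at $t\approx1/\lambda$ and returns to order one only at $t\approx1/\lambda^2$. Reaching a small error $\varepsilon$ takes of order $(\lambda\varepsilon)^{-2}$ samples.

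The lower bound in Theorem 2 uses a narrow neighborhood of the path. In the full neighborhood of [1], it still holds with constant probability, even if the cost is chosen with knowledge of the true plant.

**Proposition 4.** If $\lambda\le c$ and $t\ge C$, then with probability at least $c$, every $Q\in\mathcal N_{1/2}(\hat M_t)$ satisfies $\|K(Q)-\bar K\|\ge c\,\mathcal E_t$.

*Proof:* Choose a constant $L\ge\sqrt{\mu_0}$ such that $\hat M_t$ is controllable and $L/\sqrt t$-accurate with probability at least $\frac12$. For some $i$, the set $\mathcal A$ of such models with $(\hat W^{-1})_{ii}\ge\|\hat W^{-1}\|_2/n$ has probability at least $1/(2n)$.

Put $T=\exp(\kappa e_ia^\top/\sqrt t)$, where $\kappa>0$ and $t$ is large in terms of $\kappa$. The models in $T\cdot\mathcal A$ are $\epsilon$-accurate with $\epsilon=C(L+\kappa)/\sqrt t$. Let $\hat M\in\mathcal A$ and $Q\in\mathcal N_{1/2}(T\cdot\hat M)$. Since $e_i$ is an eigenvector of $T$, (12) gives $Q_{ii}\ge c\rho$. By Lemma 3,
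$$\|\ell(Q,T\cdot\hat M)\|\ge(c\kappa-CL)\rho/\sqrt t,$$
with $c,C$ independent of $\kappa$. Fix $\kappa$ so that $c\kappa-CL\ge2$. For small $\lambda$ and large $t$, (16) gives $\|r(Q)\|\ge\rho/\sqrt t$, and (17) gives the asserted error.

Finally, any two laws and any event $\mathcal S$ satisfy $\mathrm{KL}(\mathbb P'\|\mathbb P)\ge\mathbb P'(\mathcal S)\log(1/\mathbb P(\mathcal S))-\log2$. Lemma 4(iii) therefore yields
$$\mathbb P(\hat M_t\in T\cdot\mathcal A)\ge\exp\big(-2n(C\kappa^2+\log2)\big).\qquad∎$$

## IV. TRACE-REGULARIZED CENTRAL PATH

In this section, the dependence on $\lambda$ is removed. The term $-\log\det Q$ rewards large costs in directions that the data barely constrain. To offset this, consider
$$\min_{Q\succ0}\ \hat f(Q)+\mu\,(\operatorname{Tr}Q-\log\det Q),\qquad\mu=\mu_0/t. \tag{22}$$
The only change in the central-path equations is that the dual variable becomes $\nabla\hat f(Q)+\mu I$. Normalizations of the cost appear in [4], [6], and the proof below is a standard regularization argument. Theorem 2 shows what is lost without such a term.

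**Theorem 3.** Let Assumption 1 hold, $p\in(0,1)$ and $t\ge C_p$. With probability at least $1-p$, problem (22) for $\hat M_t$ has a solution, and every $Q\succ0$ with
$$\big\|I-Q^{1/2}\big(\mu^{-1}\nabla\hat f(Q)+I\big)Q^{1/2}\big\|\le\tfrac12$$
satisfies $c_pI\preceq Q\preceq C_pI$ and $\|K(Q)-\bar K\|\le C_p/\sqrt t$.

*Proof:* By Lemma 4, we may assume that $\hat M_t$ is $\epsilon$-accurate with $\epsilon=C_p/\sqrt t$. The objective in (22) has compact sublevel sets, so a solution exists.

The matrix $\Sigma=\mu^{-1}\nabla\hat f(Q)+I$ satisfies (7) with $\delta=\frac12$. By convexity, $\hat f(Q)-\hat f(Q^\star)\le\mu\langle\Sigma-I,Q-Q^\star\rangle$. Rearranging gives
$$\frac{\hat f(Q)}{\mu}+\operatorname{Tr}Q+\frac{\operatorname{Tr}Q^{-1}}{2\beta}\le\frac{\hat f(Q^\star)}{\mu}+\frac{3n}2+\operatorname{Tr}Q^\star\le C_p.$$
This bounds $Q$ and $Q^{-1}$, and shows that $\|\hat r(Q)\|\le C_p/\sqrt t$. By (8),
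$$\|r(Q)\|\le\|\hat r(Q)\|+C\epsilon(1+\|Q\|)\le C_p/\sqrt t.$$
Proposition 1 completes the proof. ∎

## V. ILLUSTRATIVE EXAMPLE

Take $A=\operatorname{diag}(1,\frac12)$, $B=e_1$ and $Q^\star=\operatorname{diag}(\frac12,1)$. The second state is uncontrollable, and the expert ignores it: $\bar K=[\frac12\ \ 0]$. Suppose the model is exact except for one entry, $\hat A_{21}=\gamma\ne0$.

Write $Q+\bar K^\top\bar K=X-\hat F^\top X\hat F$. Then $\hat r(Q)=e_1^\top X\hat F-\bar K$, which vanishes exactly when $X=\operatorname{diag}(1,\varrho)$ for some $\varrho$. The solutions of the estimated problem are therefore
$$Q(\varrho)=\begin{bmatrix}\frac12-\varrho\gamma^2&-\frac12\varrho\gamma\\[2pt]-\frac12\varrho\gamma&\frac34\varrho\end{bmatrix},\qquad0\le\varrho\le\frac3{8\gamma^2}.$$
They differ by shaping with the potential $\varrho x_2^2$ under the estimated dynamics. The central path ends at the maximizer of $\det Q(\varrho)=\frac38\varrho-\gamma^2\varrho^2$, namely $\varrho=3/(16\gamma^2)$. There $Q_{11}=5/16$ and $Q_{12}=-3/(32\gamma)$.

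On the true plant, the Riccati equation gives
$$K(Q)=\Big[\frac{P_{11}}{1+P_{11}}\quad\frac{Q_{12}}{1+2P_{11}}\Big],\qquad P_{11}^2=Q_{11}(1+P_{11}).$$
Hence $K(Q)\approx[\,0.424\ \ -0.0379/\gamma\,]$. Improving the model error from $10^{-2}$ to $10^{-4}$ changes the gain on the irrelevant state from about $-3.8$ to about $-380$.

In contrast, the minimizer of $\operatorname{Tr}Q-\log\det Q$ on the same segment has $\varrho=\frac43+O(\gamma^2)$, and its gain is $\bar K+O(\gamma)$.

## VI. CONCLUSION

In this paper, we showed that interior-point IRL selects a cost comparable to the inverse of the estimated controllability Gramian, and that its imitation error has exact order $\sqrt t/(1+\lambda t)$. A vanishing duality gap is thus compatible with a diverging policy error. A trace term of the same size as the barrier gives the rate $1/\sqrt t$ regardless of controllability. The analysis assumes Gaussian data, an invertible state matrix and independent inputs, and the exact law outside these assumptions is not determined here.

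## APPENDIX

### A. Proof of Proposition 1

Write $P=P_Q$, $H=I+B^\top PB$ and $E=K(Q)-\bar K$. Completing the square in the Riccati equation gives, for all complex $x$ and $v$,
$$x^*Qx+\|v-\bar Kx\|^2+(Fx+Bv)^*P(Fx+Bv)-x^*Px=(v+Ex)^*H(v+Ex). \tag{23}$$
Comparing coefficients yields $Q+\bar K^\top\bar K=P-F^\top PF+E^\top HE$ and $B^\top PF-\bar K=HE$.

Let $R(z)=I+EG(z)=\sum_kR_kz^{-k}$, so that $R_0=I$ and $R_k=EF^{k-1}B$ for $k\ge1$. Then
$$r(Q)=HE+\mathcal L(E^\top HE)=\sum_kR_k^\top HEF^k. \tag{24}$$
Taking $x=G(z)v$ in (23), for which $Fx+Bv=zx$, gives
$$R^*HR=G^*QG+(I-\bar KG)^*(I-\bar KG)\qquad(|z|=1). \tag{25}$$

Averaging the trace of (25) over the circle yields $\sum_k\|H^{1/2}R_k\|^2\le\operatorname{Tr}(QW)+C$. Thus
$$\|R_k^\top H\|\le\|H^{1/2}R_k\|\,\|H^{1/2}R_0\|\le\operatorname{Tr}(QW)+C,$$
and (24) proves the lower bound in (14).

For the upper bound, $F-BE=A-BK(Q)$ is stable. Hence $R(z)^{-1}=I-E(zI-F+BE)^{-1}B$ has an absolutely convergent expansion $\sum_jJ_jz^{-j}$. By (25), $R^*HR\succeq c\lambda_{\min}(Q)I$. It follows that $R^{-1}H^{-1/2}$, and each of its Fourier coefficients $J_jH^{-1/2}$, has norm at most $C\lambda_{\min}(Q)^{-1/2}$. By (24),
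$$\sum_jJ_j^\top r(Q)F^j=\sum_{j,k}(R_kJ_j)^\top HEF^{j+k}=HE.$$
Therefore $E=H^{-1/2}\sum_j(J_jH^{-1/2})^\top r(Q)F^j$. Since $H\succeq I$, the upper bound follows. ∎

### B. Proof of Lemma 4

Let $\Theta=[I\ \ (\bar K-K_b)^\top]^\top$, $y_{-1}=0$ and $w_{-1}=x_0$. Then
$$y_k=\Theta My_{k-1}+\xi_k,\qquad\xi_k=\Theta w_{k-1}+[0\ \ d_k^\top]^\top.$$
The $\xi_k$ are independent $N(0,\Xi)$ vectors with $cI\preceq\Xi\preceq CI$. Stability of $A-BK_b$ gives $\mathbb E\|y_k\|^2\le C$.

(i) The vector $(y_0,\dots,y_t)$ has a density, and $\hat M_t$ is a rational function of it. Failure of (i) is an algebraic condition, so it suffices to exhibit one data sequence for which (i) holds. For $t\ge(n+1)(n+m)$, take a noise-free trajectory of any controllable model that passes through $n+m$ linearly independent state-input pairs. Least squares returns that model.

(ii) We have $\hat M_t-M=(\sum_{k<t}w_ky_k^\top)(\sum_{k<t}y_ky_k^\top)^{-1}$. With $\bar y_k=\Theta My_{k-1}$,
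$$\sum_{k<t}y_ky_k^\top\succeq t\,\Xi+\sum_{k<t}\big(\xi_k\xi_k^\top-\Xi+\bar y_k\xi_k^\top+\xi_k\bar y_k^\top\big).$$
The last sum and $\sum_{k<t}w_ky_k^\top$ are martingales with second moments at most $Ct$. Chebyshev's inequality, applied to both, proves the claim.

(iii) Let $\mathcal T=\operatorname{diag}(T,I)$. The least-squares model of the sequence $(\mathcal Ty_k)$ is $T\cdot\hat M_t$. This sequence is a Gaussian autoregression with matrix $\mathcal T\Theta M\mathcal T^{-1}$ and innovation covariance $\mathcal T\Xi\mathcal T^\top$. Both are within $C\|T-I\|$ of their original values, and the covariance is at least $cI$. Each of the $t+1$ conditional Gaussian divergences thus has expectation at most $C\|T-I\|^2$. The chain rule, data processing and Pinsker's inequality complete the proof. ∎

### C. Proof of Proposition 3

Choose $\epsilon=L/\sqrt t$ so that $\hat M_t$ is controllable and $\epsilon$-accurate with probability at least $1-p/3$. Let $Y$ be uniform on the ball $\|Y\|\le h$ of $n\times n$ matrices, independent of the data, and put $T=(I+\epsilon Y)^{-1}$. By Lemma 4(iii), we can fix $h=c_p\le1$ so that the laws of $T\cdot\hat M_t$ and $\hat M_t$ are within $p/3$ in total variation.

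It therefore suffices to fix a controllable $\epsilon$-accurate model $\hat M$ and to prove the bound on $\mathcal N_{1/2}(T\cdot\hat M)$ with probability at least $1-p/3$ over $Y$.

**(i) Heavily penalized outputs.** Let $\hat W$ have orthonormal eigenvectors $\nu_j$ and eigenvalues $\omega_j^2$, with $0<\omega_1\le\dots\le\omega_n$. Put $o_j^\top=\nu_j^\top(I+\epsilon Y)$. The model $T\cdot\hat M$ is $C\epsilon$-accurate, so by (12) every $Q\in\mathcal N_{1/2}(T\cdot\hat M)$ satisfies
$$c\sum_{j=1}^n\omega_j^{-2}o_jo_j^\top\preceq Q\preceq C\sum_{j=1}^n\omega_j^{-2}o_jo_j^\top. \tag{26}$$
Let $\tilde G(\zeta)=(I-\zeta F)^{-1}B$. By (8), (9) and the maximum principle,
$$\|\nu_j^\top\tilde G(\zeta)\|+\|o_j^\top\tilde G(\zeta)\|\le C(\omega_j+\epsilon)\qquad(|\zeta|\le1). \tag{27}$$
Let $q$ be the number of indices with $\omega_j<\epsilon$, and put $l=\min\{q,m-1\}$. Define $O_i=[o_1\cdots o_i]^\top$ and $\Gamma_i=\epsilon^{-1}O_i\tilde G$.

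**(ii) Invertibility.** We claim that, with probability at least $1-p/3$, both of the following hold.

(a) If $l\ge1$, then $\Gamma_l$ has a right inverse that is analytic and bounded by $C_p$ in the unit disc.

(b) If $q\ge m$, then $\|\Gamma_m(0)^{-1}\|\le C_p$.

Write $\Gamma_l=\Gamma^0+Y'\tilde G$, where $Y'=[\nu_1\cdots\nu_l]^\top Y$. The matrix $Y'$ has a density depending only on $(l,n,h)$. By (27), $\Gamma^0$ is bounded by $C$ on the disc, and $\det(I-\zeta F)\Gamma^0(\zeta)$ is a polynomial of degree less than $n$. Hence the pairs $(\Gamma^0,\tilde G)$ that can occur under Assumption 1 lie in a family of rational functions that is compact in the supremum norm on the closed disc. In this family, $\tilde G=(I-\zeta F)^{-1}B$ with $F$ stable and $B$ of full column rank.

Fix a pair in the family. For each $\zeta$ with $\det(I-\zeta F)\ne0$, the map $Y'\mapsto Y'\tilde G(\zeta)$ sends $\mathbb C^{l\times n}$ onto $\mathbb C^{l\times m}$. So the complex $Y'$ for which $\Gamma_l(\zeta)$ loses rank form a variety of codimension $m-l+1\ge2$. As $\zeta$ varies, these varieties fill a constructible set of codimension at least one, whose real points form a null set. Almost surely, then, $\Gamma_l$ has full row rank on the closed disc, and its Smith–McMillan form gives a bounded analytic right inverse.

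Let $\Lambda(\Gamma_l)$ be the infimum of the supremum norms of such right inverses. By a Neumann series, $\Lambda$ is upper semicontinuous. Suppose there were a sequence of pairs whose $i$th member had $\mathbb P(\Lambda>i)>p/6$. Along a convergent subsequence, $\limsup\Lambda<\infty$ almost surely, so these probabilities would tend to zero. This contradiction proves (a) with failure probability $p/6$.

The same compactness argument proves (b), because $\Gamma_m(0)$ is a bounded matrix plus $[\nu_1\cdots\nu_m]^\top YB$, and so is almost surely invertible.

**(iii) A comparison input.** Fix a unit vector $x_0$ and consider (1) without noise. The gain $K(Q)$ minimizes $\sum_k(x_{k+1}^\top Qx_{k+1}+\|u_k\|^2)$. For $u_k=v_k-\bar Kx_k$ and $v(\zeta)=\sum_kv_k\zeta^k$,
$$\sum_kx_{k+1}\zeta^k=(I-\zeta F)^{-1}Fx_0+\tilde G(\zeta)v(\zeta).$$
By (a), there is an input with $\sum_k\|v_k\|^2\le C_p\epsilon^{-2}$ such that $O_lx_k=0$ for all $k\ge1$. It can be made real by taking real parts. If $l=0$, take $v=0$.

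For $j>l$, (27) gives $\sum_k|o_j^\top x_{k+1}|^2\le C_p(1+\omega_j/\epsilon)^2$. Also $\sum_k\|u_k\|^2\le C_p\epsilon^{-2}$. Comparing with this input and using (26), the optimal first input $u_0=-K(Q)x_0$ and state $x_1=Ax_0+Bu_0$ satisfy
$$\|u_0\|^2+x_1^\top Qx_1\le C_p\big(\omega_{l+1}^{-2}+\epsilon^{-2}\big).$$

If $q<m$, then $\omega_{l+1}\ge\epsilon$, and so $\|u_0\|\le C_p/\epsilon$.

If $q\ge m$, then $\omega_{l+1}=\omega_m<\epsilon$, and (26) gives $|o_j^\top x_1|\le C_p\,\omega_j/\omega_m\le C_p$ for $j\le m$. Hence $\epsilon\Gamma_m(0)u_0=O_m(x_1-Ax_0)$ has norm at most $C_p$, and (b) gives $\|u_0\|\le C_p/\epsilon$.

In both cases $\|K(Q)\|\le C_p\sqrt t$. ∎
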